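# A DIRECT PROOF OF WEGMAN'S THEOREM ON THE MAXIMUM LIKELIHOOD ESTIMATE OF A UNIMODAL DENSITY

Claude

*Autonomous unpublished manuscript*

Wegman compared the MLE of a unimodal density with known mode to the MLE over densities having a modal interval of length $\varepsilon>0$ in unknown position. Suppose that the estimated interval converges almost surely to $[L,R]$, and that the true density is strictly increasing near $L$ and strictly decreasing near $R$. Then, with probability one, the two estimates eventually coincide outside any given neighborhood of $[L,R]$. In particular they have the same asymptotic distribution at each point outside $[L,R]$. We give a short proof using only the definition of the estimates and the Glivenko–Cantelli theorem. It also yields a condition for agreement at a fixed sample size.

**1. Introduction.** The MLE of a unimodal density with known mode was studied by Grenander [4], Robertson [8] and Rao [6]. Wegman [9] treated the unknown mode by requiring a modal interval of fixed length, and in [10], Lemma 2.1 and Theorem 2.1, he proved the theorem above. His proof represents both estimates as conditional expectations given σ-lattices, obtains jumps of both from their strong consistency, and matches the jumps by the formulas of Robertson [7]. Later, Bickel and Fan [2] showed that inserting a consistent estimate of the mode leaves the limiting distribution unchanged, and Birgé [3] obtained a corresponding result for the $L_1$ risk. Their estimates have a mode at a point. For Wegman's estimate one must also show that the flat top does not spread beyond $[L,R]$, and this can fail for a prescribed modal interval (Section 3).

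The proof below needs no representation of the estimates, by conditional expectations, min–max formulas or convex minorants, and no consistency theorem. Everything comes from multiplying an estimate by a constant on an interval. These perturbations are standard in order restricted inference, and the first step of the proof is the familiar argument behind the min–max formula (see [1]). The idea that jumps force agreement is Wegman's. What we add is a direct way to rule out the absence of a jump: a flat top that is too long contains other intervals of length $\varepsilon$, and raising the estimate on one of them increases the likelihood.

**2. Asymptotic agreement.** A density is *unimodal at* $M$ if it is non-decreasing on $(-\infty,M)$ and non-increasing on $(M,\infty)$. It has *modal interval* $[l,r]$ if it is non-decreasing on $(-\infty,r]$ and non-increasing on $[l,\infty)$. It may then be constant on an interval longer than $[l,r]$.

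Let $y_1,\dots,y_n$ be independent observations from a density $f$ which is unimodal at $M$. We discard the null event that an observation equals $M$. Write $P$ for the distribution with density $f$, $P_n$ for the empirical distribution and $\lambda$ for Lebesgue measure. Put

$$\Delta_n=\sup\{|P_n(J)-P(J)| : J \text{ an interval}\}.$$

By the Glivenko–Cantelli theorem, $\Delta_n\to0$ with probability one.

Fix $\varepsilon>0$. As in [10], $f_n^*$ maximizes the likelihood $\prod_i g(y_i)$ among densities $g$ unimodal at $M$, and $\hat f_n$ maximizes it among densities having some modal interval of length $\varepsilon$. Let $[L_n,R_n]$, where $R_n=L_n+\varepsilon$, be a modal interval of $\hat f_n$. Both maxima are positive, since a uniform density on a long interval belongs to both classes.

Both estimates are step functions. Indeed, to the left of $L_n$ (for $f_n^*$, of $M$) replace the value at $x$ by the value at the largest observation not exceeding $x$, or by zero if there is none. Do the symmetric thing to the right of $R_n$ (of $M$). This preserves the shape and the likelihood and nowhere increases the estimate. So it changes the estimate only on a null set, for otherwise renormalizing would increase the likelihood. We use these versions, as does [10]. They have bounded support and finitely many values, and are right-continuous on the rising side and left-continuous on the falling side.

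The following lemma concerns a single sample and involves no limits.

LEMMA 2.1. *Let $b$ and $\delta>0$ satisfy $b+\delta<M<b+\varepsilon$, and put*

$$\gamma=\int_b^{b+\delta}(f-f(b))\,d\lambda .$$

*If $b+\delta\le L_n<M$ and $(1+\varepsilon/\delta)\Delta_n<\gamma$, then $\hat f_n=f_n^*$ on $(-\infty,b-\delta]$.*

We first record the one tool that the proof requires. Let $g$ be either estimate, and let $J$ be a bounded interval with indicator $I_J$. Say that $g$ *can be raised* on $J$ if $(1+sI_J)g$, once normalized, lies in the class over which $g$ is the MLE for all small $s>0$. Say that $g$ *can be lowered* on $J$ if this holds for all small $s<0$. The perturbation changes the log likelihood by $n$ times

$$P_n(J)\log(1+s)-\log\Big(1+s\int_J g\,d\lambda\Big).$$

Differentiating at $s=0$ gives

$$P_n(J)\le\int_J g\,d\lambda\quad\text{if $g$ can be raised on $J$,}\tag{2.1}$$

$$P_n(J)\ge\int_J g\,d\lambda\quad\text{if $g$ can be lowered on $J$.}\tag{2.2}$$

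On its rising side, $g$ can be raised on any interval $[u,v)$ which ends at a jump, and lowered on any which begins at a jump, because the jump absorbs a small change.

PROOF OF 2.1. Suppose the estimates differ at some $x\le b-\delta$. Call the smaller one at $x$ $g$ and the other $h$, and put $t=g(x)$. Both are non-decreasing on $(-\infty,L_n]$.

First, $g=t$ throughout $[x,L_n]$. If not, then

$$J=\{y\le L_n:\ h(y)\ge h(x),\ g(y)\le t\}$$

is an interval $[u,v)$ containing $x$, which begins at a jump of $h$ and ends at a jump of $g$. So $h$ can be lowered and $g$ raised on $J$, and

$$h(x)\lambda(J)\le\int_J h\,d\lambda\le P_n(J)\le\int_J g\,d\lambda\le t\lambda(J).$$

This contradicts $h(x)>t$.

Now let $S$ be the largest interval containing $[x,L_n]$ on which $g=t$, and let $A=S\cap(-\infty,b)$. Then $\lambda(A)\ge\delta$ and $f\le f(b)$ on $A$. If $t>0$, then $A$ begins at a jump of $g$, so (2.2) gives $t\lambda(A)\le P_n(A)\le f(b)\lambda(A)+\Delta_n$. Hence

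$$t\le f(b)+\Delta_n/\delta,\tag{2.3}$$

which is also true if $t=0$.

Next we choose an interval $B\subset S$ on which $g$ can be raised, and a number $m\le f(b)$.

(i) If $g=f_n^*$, take $B=S\cap[b,M)$ and $m=f(b)$. Since $B$ ends at a jump of $g$ or at $M$, $g$ can be raised on $B$.

(ii) If $g=\hat f_n$, then $S$ contains $[x,R_n]$ and $t$ is the maximum of $g$. Take $B=[b,b+\varepsilon]$ and $m=\min\{f(b),f(b+\varepsilon)\}$. Since $b+\varepsilon\le R_n-\delta$, we have $B\subset S$, and $C=S\cap(b+\varepsilon,\infty)$ has length at least $\delta$. Now $g$ can be raised on $B$ and lowered on $C$, because in either case the result has $B$ as a modal interval of length $\varepsilon$. As $f\le f(b+\varepsilon)$ on $C$, the argument for (2.3) applied to $C$ gives $t\le f(b+\varepsilon)+\Delta_n/\delta$.

In both cases $t\le m+\Delta_n/\delta$ and $[b,b+\delta]\subset B\subset[b,b+\varepsilon]$. Also, by unimodality, $f\ge m$ on $B$, except perhaps at $M$. Therefore, using (2.1),

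$$m\lambda(B)+\gamma\ \le\ P(B)\ \le\ P_n(B)+\Delta_n\ \le\ t\lambda(B)+\Delta_n\ \le\ m\lambda(B)+(1+\varepsilon/\delta)\Delta_n .$$

This contradicts the hypothesis on $\Delta_n$. ∎

In [10], $L$ and $R$ are defined as the almost sure limits of $L_n$ and $R_n$; conditions for their existence are given in [9], Theorem 5.1. We keep that definition. It is further assumed in [10] that a neighborhood of $L$ consists of points of increase of $f$, and a neighborhood of $R$ of points of decrease. For unimodal $f$ this is the strict monotonicity required below.

THEOREM 2.1. *Suppose that $L_n\to L$ and $R_n\to R$ with probability one, and that $f$ is strictly increasing in a neighborhood of $L$ and strictly decreasing in a neighborhood of $R$.*

(a) *For each $\eta>0$, with probability one, $\hat f_n=f_n^*$ on $(L-\eta,R+\eta)^c$ for all sufficiently large $n$.*

(b) *For $x\notin[L,R]$ and any constants $\alpha_n,\beta_n$, if one of $\alpha_n(\hat f_n(x)-\beta_n)$ and $\alpha_n(f_n^*(x)-\beta_n)$ converges in distribution, then the other converges to the same limit.*

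PROOF. The strict monotonicity forces $L<M<R=L+\varepsilon$. Put $b=L-2\delta$, where $0<\delta\le\eta/3$ is so small that $b+\varepsilon>M$ and $f$ is strictly increasing on $[b,L]$. Then $\gamma>0$ and $b+\delta<L<M$. Since $L_n\to L$ and $\Delta_n\to0$, with probability one Lemma 2.1 applies for all large $n$. It gives agreement on $(-\infty,L-3\delta]$, which contains $(-\infty,L-\eta]$. Reflecting the line gives agreement on $[R+\eta,\infty)$, and (a) follows.

By (a), $\Pr[\hat f_n(x)\ne f_n^*(x)]\to0$ for $x\notin[L,R]$, which implies (b). ∎

Thus the limit law found by Rao [6] for $f_n^*(x)$ holds for $\hat f_n(x)$ at every $x\notin[L,R]$ where his conditions are met.

**3. The role of the modal interval.** Lemma 2.1 shows that, once $L_n$ is suitably placed, disagreement is exponentially unlikely. Let $F$ and $F_n$ be the true and empirical distribution functions. Massart [5] proved that $\Pr[\sup|F_n-F|\ge z]\le2e^{-2nz^2}$ for $z>0$. Since $\Delta_n\le2\sup|F_n-F|$, we obtain the following bound, in which no convergence of $L_n$ is assumed.

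COROLLARY 3.1. *Let $b$ and $\delta>0$ satisfy $b+\delta<M<b+\varepsilon$, and let $\gamma$ be as in Lemma 2.1. For every $n$, the probability that $\hat f_n$ and $f_n^*$ differ somewhere on $(-\infty,b-\delta]$ is at most*

$$\Pr\big[L_n\notin[b+\delta,M)\big]+2\exp\Big(-\frac{n\gamma^2\delta^2}{2(\delta+\varepsilon)^2}\Big).$$

Finally, case (ii) of the proof uses the fact that $\hat f_n$ maximizes the likelihood over the position of the modal interval, and this fact cannot be dispensed with. Take $f(x)=\max\{1-|x|,0\}$, so that $M=0$. Let $\tilde f_n$ be the MLE with the *prescribed* modal interval $[-0.1,\,0.9]$. The density $f$ is strictly increasing near the left endpoint and strictly decreasing near the right one.

Let $S$ be the interval on which $\tilde f_n$ takes its maximum $t$. Since $S\supset[0.3,\,0.9]$ and $\tilde f_n$ can be lowered on $S$,

$$(t-0.7)\lambda(S)\le\int_S(f-0.7)\,d\lambda+\Delta_n\le\int_{-0.3}^{0.9}(f-0.7)\,d\lambda+\Delta_n=-0.09+\Delta_n .$$

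On the other hand, let $v$ be the first jump of $f_n^*$ in $(-0.2,\,0)$, or $0$ if there is none. Then $f_n^*$ can be raised on $B=[-0.3,\,v)$, so

$$(f_n^*(-0.2)-0.7)\lambda(B)\ge\int_B(f-0.7)\,d\lambda-\Delta_n\ge0.005-\Delta_n .$$

Hence $\tilde f_n(-0.2)<0.7<f_n^*(-0.2)$ whenever $\Delta_n<0.005$, although $-0.2$ lies outside the prescribed interval.
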